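\documentclass[letterpaper]{article}
\usepackage[totalwidth=480pt, totalheight=680pt]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\tv}{\mathrm{d_{TV}}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\R}{\mathsf{R}}
\DeclareMathOperator{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Learning Bayesian networks and sequential models with imperfect advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
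\maketitle

\begin{abstract}
Bayesian networks, Markov chains and tabular policies are specified by tables of conditional probabilities. In the worst case, a table with $m$ entries takes $\wt\Theta(m/\eps^2)$ samples to learn within total variation (TV) distance $\eps$. We determine how much an untrusted guess of the table can save. Suppose that correcting $s$ entries of the guess brings it within TV distance $\rho\eps$ of the truth. We give a near-linear time algorithm that is correct for every guess, is told neither $s$ nor $\rho$, and uses
\[
\wt O\left(\frac{\sqrt m+s+m\rho^2}{\eps^2}+\frac{m^{3/4}+\sqrt{sm}+m\rho^{2/3}}{\eps}\right)
\]
samples. It needs no balancedness or mixing assumption and no description of the process that consults the table, and the length of a sample affects only logarithmic factors. Every term is necessary, already for depth-one Bayesian networks whose inputs have an unknown distribution.
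\end{abstract}

\section{Introduction}

Many statistical models describe data as a sequence of small random choices. A Bayesian network draws each variable given its parents, an $n$-gram model draws each word given the preceding ones, and a policy draws each action given the current state. The parameters form a table with one distribution per context. Such tables are natural objects to reuse, since a mechanism estimated on one population may remain largely valid on another. The difficulty is that a learner who inherits a table does not know which entries are still right.

This is a question about algorithms with predictions: we want a learner that is always correct and that stops early when its advice is good. Bhattacharyya, Choo, George John and Gouleakis studied it for Gaussians \cite{BCGG25a} and for product distributions on $\{0,1\}^d$ \cite{BCGG25b}. For products, they obtain sample complexity sublinear in $d$ when the advice is close in $\ell_1$ and the true distribution is \emph{balanced}, meaning that its marginals are bounded away from $0$ and $1$. They show that their guarantee fails without balancedness, and they ask what advice can do for Bayesian networks and for unstructured distributions.

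A learner with advice must be able to confirm that a table is accurate, so the problem contains identity testing. For Bayesian networks, the square-root tester of \cite{CDKS17} assumes balancedness, the tester of \cite{DP17} uses a number of samples at least linear in the number of nodes, and the tolerant tester of \cite{BGMV20} learns the network from scratch. For unstructured distributions, Canonne, Jain, Kamath and Li \cite{CJKL22} determined the cost of tolerating a given TV error, up to a logarithmic factor. None of these results gives a sublinear learner for a network whose advice is badly wrong in a few unknown places.

We solve the problem for all of these models at once. There are $m$ coins with unknown biases. An arbitrary, unknown process flips them adaptively, possibly many times each, and a sample records which coins were flipped and how they landed. Suppose that the advice would be within TV distance $\rho\eps$ of the truth if $s$ of its entries were corrected, where $0\le\rho\le1$. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that the optimal sample complexity is, up to logarithmic factors,
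\begin{equation}\label{eq:rate}
\Phi(s,\rho)=\frac{\sqrt m+s+m\rho^2}{\eps^2}+\frac{m^{3/4}+\sqrt{sm}+m\rho^{2/3}}{\eps}.
\end{equation}
A single algorithm attains this rate for all $s$ and $\rho$. For instance, if $\eps$ is constant and $\eta\le1/4$, then $\wt O(m^{1-\eta})$ samples suffice for any Bayesian network or Markov chain whose advice has at most $m^{1-2\eta}$ wrong entries. This is consistent with the impossibility result for unbalanced products in \cite{BCGG25b}, whose advice has error of order $\eps$ spread over a constant fraction of the entries.

The same algorithm uses fewer samples when the truth happens to be balanced (Corollary~\ref{cor:balanced}). For balanced networks of bounded in-degree, with true table $\bp$ and advice $\bq$, it uses $\wt O(\sqrt m/\eps^2+\|\bp-\bq\|_1^2/\eps^4)$ samples. For products this closes the gap left in \cite{BCGG25b}, where the upper bound is at least $m^{4/5}/\eps^2$ as soon as $\|\bp-\bq\|_1\ge\eps$.

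\subsection{Technical Overview}

For doubling values of $n$, the algorithm replaces the entries that $n$ samples visibly contradict, and then tries to certify the repaired table $\br$. Afterwards, the error in any one entry is too small to see. The certificate has to add up many such errors, and it meets two kinds of entries.
\begin{enumerate}
\item \textbf{Frequent entries}: Both outcomes are seen many times. Their total squared error, measured in $\chi^2$, can be estimated to within $\sqrt m/n$, and a repaired entry contributes about $1/n$. Comparing with $\eps^2$ gives the terms $(\sqrt m+s)/\eps^2$.
\item \textbf{Rare entries}: Some outcome is seen only a few times. The data cannot tell whether it occurs with probability $1/n$ or $\eps/m$, so we cannot normalize it correctly. This loses a factor $m/n$ and gives the terms $(m^{3/4}+\sqrt{sm})/\eps$.
\end{enumerate}

The main difficulty is that TV distance is not a sum over entries. A set of samples of tiny probability may use a huge number of wrong entries. It then hardly affects the TV distance, but it dominates the usual quadratic statistics. We therefore score whole samples. One batch gives a noisy estimate of the direction of the error. Each sample of another batch is scored by its correlation with this direction, and the score is clipped from above.

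A score is a nonnegative signal plus two martingale terms. We discount the later flips of a sample that has already consulted unusually many seldom-used entries. This keeps the noise in \emph{every} score below the clipping level, so clipping affects the signal in a controlled way and leaves the noise free to cancel. It also bounds the effect of advice error $\alpha$ by $\alpha$ times the clipping level, which produces the two terms in $\rho$. Repeated flips of a coin are handled by grouping them into dyadic blocks and ending a sample once it refutes $\br$ by itself.

Several ingredients come from earlier work.
\begin{itemize}
\item Alternating estimation with an estimate of the remaining error is the scheme of the sequential certificates in \cite{CEGN19}. Normalizing by a pilot sample, with a floor of order $n/m$, appears in \cite{CJKL22} and is related to the flattening of \cite{DK16}. An inner product between independent batches is used for Gaussian mean testing in \cite{DKP23}. The discounted and clipped scores are what allow us to use these ideas under arbitrary dependence.
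\item Our lower bounds use moment matching, as in \cite{WY16,CJKL22}. They hide light entries among heavy ones, as in the $d^{3/4}$ lower bound for closeness testing of products \cite{CDKS17}. The exponent $2/3$, which does not occur for unstructured distributions, comes from matching moments across whole groups of such entries.
\end{itemize}

\section{Preliminaries}

We write $\lesssim$, $\gtrsim$ and $\asymp$ for inequalities up to absolute constants.

\begin{definition}[Coin processes]
A \emph{coin process} with $m$ coins and multiplicity $T$ consists of a discrete random input $X$ and a rule. Given $X$ and the flips so far, the rule either halts or names a coin $e\in[m]$ to flip next. It names no coin more than $T$ times. Under a \emph{table} $\bp\in[0,1]^m$, each flip of $e$ is a fresh $\mathrm{Ber}(p_e)$ variable. We write $P_\bp$ for the law of the sample $(X,(e_1,Y_1),(e_2,Y_2),\dots)$, where $e_t$ is the $t$-th coin flipped and $Y_t$ is the outcome.
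\end{definition}

A binary Bayesian network on a known graph has one coin for each node and each assignment to its parents, and $T=1$. In a \emph{network with inputs}, some root nodes have no coins. They form $X$ and have an arbitrary joint law, and $\tv(P_\bp,P_{\wh\bp})$ is the average error of the conditional distribution given $X$. A choice among $k$ outcomes can be written as a binary tree of $k-1$ coins, which covers larger alphabets and unstructured distributions. Length-$T$ trajectories of a $k$-state Markov chain have $m=k(k-1)$. For a tabular policy in an unknown environment, $X$ holds the randomness of the environment.

\begin{definition}[Advice quality]
A table $\bq$ is \emph{$(s,\alpha)$-good} if some table $\bq'$ differs from $\bq$ in at most $s$ entries and satisfies $\tv(P_\bp,P_{\bq'})\le\alpha$.
\end{definition}

Every table is $(m,0)$-good. For $p,r\in[0,1]$, let $v(p)=\min\{p,1-p\}$, and let $h$ be the Hellinger metric, $h(p,r)^2=(\sqrt p-\sqrt r)^2+(\sqrt{1-p}-\sqrt{1-r})^2\le2$. Factoring differences of squares gives
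\begin{equation}\label{eq:hell}
|\sqrt{v(p)}-\sqrt{v(r)}|\le h(p,r),\qquad |p-r|\le 2h(p,r)\sqrt{v(p)}+h(p,r)^2,
\end{equation}
and $h(p,r)^2\asymp (p-r)^2/(v(p)+|p-r|)$. Since $x^2/(v+x)$ is superlinear in $x$, it follows that
\begin{equation}\label{eq:mono}
h(p,r)\le h(p,q)\quad\Longrightarrow\quad |p-r|\lesssim|p-q|.
\end{equation}

\begin{proposition}[Standard tail bounds]\label{prop:tails}
For $L\ge1$, each statement fails with probability at most $2e^{-L/8}$.
\begin{enumerate}
\item[(a)] (Chernoff) A sum $S$ of independent $[0,1]$-valued variables has $S+L$ within a factor $2$ of $\E S+L$.
\item[(b)] (Chernoff, using $h^2\le\mathrm{KL}$) The mean $\bar y$ of $k$ independent $\mathrm{Ber}(p)$ variables has $k\,h(\bar y,p)^2\le L$.
\item[(c)] (Freedman \cite{Fre75}) A martingale started at $0$ with increments bounded by $a$ either has predictable quadratic variation above $w$, or stays within $\sqrt{Lw}+La$ of $0$.
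\end{enumerate}
\end{proposition}

The next bound is in the spirit of the Hellinger-process estimates of \cite{KLS86}. Its first step is Lenglart's stopping argument \cite{Len77}. A quantity attached to the $t$-th flip is \emph{predictable} if it is determined before $Y_t$ is drawn.

\begin{proposition}\label{prop:tv}
Fix tables $\bp,\br$. Predictably call some flips \emph{smooth}, using only coins with $0<p_e<1$, and put
\[
A=\sum_{t\text{ smooth}}\frac{(p_{e_t}-r_{e_t})^2}{v(p_{e_t})},\qquad K=\sum_{t\text{ not smooth}}|p_{e_t}-r_{e_t}|.
\]
Then $\tv(P_\bp,P_\br)\lesssim\E_{P_\bp}\min\{1,\sqrt A+K\}$.
\end{proposition}
\begin{proof}
Let $P'$ use $\br$ on smooth flips and $\bp$ on the others. The likelihood ratio $\Lambda_t$ of $P'$ to $P_\bp$ is a $P_\bp$-martingale; call its final value $\Lambda$. Its increment at a smooth flip of $e$ has conditional variance at most $2\Lambda_{t-1}^2(p_e-r_e)^2/v(p_e)$. For $\lambda\in(0,1)$, stop once $|\Lambda_t-1|>\lambda$, or just before the partial sum of $A$ exceeds $\lambda^2$. The stopped martingale has variance at most $8\E\min\{A,\lambda^2\}$, so
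\[
\Pr[|\Lambda-1|>\lambda]\le\Pr[A>\lambda^2]+8\E\min\{A/\lambda^2,1\}.
\]
Integrating over $\lambda$ gives $\tv(P_\bp,P')=\E(1-\Lambda)_+\le17\E\min\{1,\sqrt A\}$.

Now couple $P'$ and $P_\br$ flip by flip. The probability of a first disagreement while the partial sum of $K$ is at most $1$ is at most $\E_{P'}\min\{1,K\}$, and so is the probability that $K>1$. Hence
\[
\tv(P',P_\br)\le2\E_{P'}\min\{1,K\}\le2\E_{P_\bp}\min\{1,K\}+2\tv(P_\bp,P').\qedhere
\]
\end{proof}

\section{Algorithm}

This section proves the upper bound. Here $\wt O$ hides a fixed power of $\log(2mT/(\eps\delta))$.

\begin{theorem}\label{thm:upper}
The algorithm \textsc{RepairAndCertify} takes $m,T$, parameters $\eps,\delta\in(0,1)$, advice $\bq\in[0,1]^m$, and samples from $P_\bp$ for an arbitrary coin process and table $\bp$. If $\bq$ is $(s,\rho\eps)$-good for some $0\le s\le m$ and $0\le\rho\le1$, then with probability at least $1-\delta$ it draws $\wt O(\Phi(s,\rho))$ samples and returns $\wh\bp$ with $\tv(P_\bp,P_{\wh\bp})\le\eps$. In particular, it succeeds with $\wt O(m/\eps^2)$ samples for every $\bq$. It does not use $s$, $\rho$, the rule or the inputs $X$, and it runs in time near-linear in $m$ plus the size of the data it reads.
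\end{theorem}

\begin{corollary}\label{cor:balanced}
Suppose that $P_\bp$ is a Bayesian network without inputs, of in-degree at most $D$, with all $p_e\in[\tau,1-\tau]$. With probability at least $1-\delta$, the same algorithm draws
$\wt O\big(\tau^{-D-1}+\sqrt m/\eps^2+\|\bp-\bq\|_1^2/(\tau\eps^4)\big)$ samples.
\end{corollary}

Set $L=\lceil C_0\log(2mT/(\eps\delta))\rceil$ and $\beta=\eps/L$. The absolute constant $C_0$ is chosen last, so $L$ exceeds any constant hidden in $\lesssim$. There is one round for each power of two $n\in[L^2/\eps,\,L^{15}m/\eps^2]$. A round uses four fresh batches of $n$ samples, numbered $0$ to $3$. Call a probability \emph{negligible} if it is at most $(2mTn)^{O(1)}e^{-\Omega(L)}$, with constants independent of $C_0$. For large $C_0$ this is below $\delta/n^2$, and also $\log(1+n)\le L$. We analyze one round.

\paragraph{Repair.}
Let $N_e$ and $\bar p_e$ be the number and the mean of the flips of $e$ in batch $0$. Define
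\begin{equation}\label{eq:repair}
r_e=\begin{cases}q_e&\text{if $N_e=0$ or $N_e\,h(\bar p_e,q_e)^2\le4L$,}\\ \bar p_e&\text{otherwise.}\end{cases}
\end{equation}
Write $\Delta_e=p_e-r_e$, $h_e=h(p_e,r_e)$ and $v_e=v(p_e)$. A sample raises an \emph{alarm} at its $k$-th flip of $e$ if the mean $\bar y$ of these $k$ flips satisfies $k\,h(\bar y,r_e)^2>25L$. Let $\chi$ be the probability that a fresh sample raises an alarm.

A sample is \emph{$\ba$-typical}, for a table $\ba$, if $k\,h(\bar y,a_e)^2\le L$ for all $e$ and $k$. Drawing each coin's outcomes in advance and using Proposition~\ref{prop:tails}(b) shows that a sample of $P_\ba$ is $\ba$-typical except with negligible probability. In a $\bp$-typical sample, the triangle inequality gives
\begin{equation}\label{eq:alarm}
kh_e^2>36L\quad\Longrightarrow\quad\text{alarm at the $k$-th flip of $e$}\quad\Longrightarrow\quad kh_e^2>16L.
\end{equation}

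\begin{lemma}[Repair]\label{lem:repair}
Except with negligible probability, $N_eh_e^2\le9L$ and $h_e\le h(p_e,q_e)$ for all $e$. If $\bq$ is $(s,\alpha)$-good, then also $\chi\le\alpha+(s+1)L/n$.
\end{lemma}
\begin{proof}
A union bound over the at most $nT$ values of $N_e$ gives $N_e\,h(\bar p_e,p_e)^2\le L$. The first two claims follow from \eqref{eq:repair} and the triangle inequality.

Let $\bq'$ witness goodness, and let $S$ be the set where it differs from $\bq$. If a $\bp$-typical sample raises an alarm on $e\notin S$, then $k\,h(p_e,q'_e)^2>16L$, so the sample is not $\bq'$-typical. This has probability at most $\alpha$ plus a negligible term.

For $e\in S$, let $k^*$ be the largest integer such that a sample flips $e$ at least $k^*$ times with probability above $L/n$. Batch $0$ contains such a sample except with probability $e^{-L}$, and then $k^*h_e^2\le9L$. By \eqref{eq:alarm}, an alarm on $e$ in a $\bp$-typical sample needs more than $k^*$ flips, which has probability at most $L/n$.
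\end{proof}

\paragraph{Certification.}
For $0\le j\le\log_2T$, the \emph{block} $b=(e,j)$ consists of the flips of $e$ numbered $2^j,\dots,2^{j+1}-1$ within a sample. Its length is $k_b=2^j$. There are $M\le mL$ blocks, and $b_t$ denotes the block of the $t$-th flip. When $b$ and $e$ appear together, $e$ is the coin of $b$. For Bayesian networks, blocks are just coins and no alarm can occur.

\begin{algorithm}[htb]
\caption{The \textsc{Certify} algorithm.}\label{alg:certify}
\begin{algorithmic}[1]
\STATE \textbf{Input}: A table $\br$ and batches $1,2,3$ of $n$ samples each
\STATE Let $\wh\chi$ be the fraction of batch $1$ that raises an alarm. Cut every sample just after its first alarm.
\STATE Let $N_b^{(i)}$ count the flips of block $b$ in batch $i$. Set $U_b=N_b^{(1)}+Lk_b$ and $V_b=U_b\,v(r_e)+L^2$.
\STATE Call $b$ \emph{frequent} if $U_b\ge8Lk_b$ and $V_b\ge L^3$. Let $\cR$ be the set of all other blocks, called \emph{rare}.
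\STATE Set $u_b=V_b^{-1}\sum(Y-r_e)$, summing over the flips of $b$ in batch $2$.
\STATE Along a sample, define $\omega_t=1+\frac nM\sum_{i\le t}1/U_{b_i}$ and
\begin{align*}
\gamma_t^\F&=\mathbf 1[b_t\notin\cR]\cdot\min\{1/\omega_t,\ MV_{b_t}/n\},&\sigma_\F^2&=M/n,\\
\gamma_t^\R&=\mathbf 1[b_t\in\cR,\ \omega_t\le1/\beta],&\sigma_\R^2&=1+M/(n\beta).
\end{align*}
\STATE For $\star\in\{\F,\R\}$, set $B_\star=L^3\sigma_\star$ and let $Z^\star$ be the average over batch $3$ of
\[
\min\Big\{B_\star,\ \sum_t\gamma_t^\star\,u_{b_t}(Y_t-r_{e_t})\Big\}.
\]
\STATE Set $\eta=L^4\sqrt M/n$. \textbf{Accept} if $\wh\chi\le\beta$ and
\begin{equation}\label{eq:accept}
|Z^\F|+\eta+\frac{L^3|\cR|}{n}\big(|Z^\R|+\eta\big)\le\beta^2.
\end{equation}
\end{algorithmic}
\end{algorithm}

For the analysis, also cut a sample just before it enters a block with $k_bh_e^2>72L$. By then it has flipped $e$ at least $k_b/2$ times, so by \eqref{eq:alarm} a $\bp$-typical sample has already been cut. The extra cut thus changes the data with negligible probability. These blocks are now never flipped, and we omit them from all statements about individual blocks.

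The process with both cuts is again a coin process. Write $\wt P_\ba$ for its law under $\ba$, and $\pi_b$ for the expected number of flips of $b$ under $\wt P_\bp$. Cutting cannot increase TV distance. In the other direction, coupling the cut samples gives
\begin{equation}\label{eq:cut}
\tv(P_\bp,P_\br)\le\tv(\wt P_\bp,\wt P_\br)+\chi+1/n.
\end{equation}
Expectations below are over a fresh sample from $\wt P_\bp$ unless marked otherwise. Each lemma assumes the conclusions of the earlier ones.

\begin{lemma}[Counts]\label{lem:counts}
Except with negligible probability, every block $b$ satisfies the following.
\begin{enumerate}
\item[(a)] $N_b^{(2)}+N_b^{(3)}+n\pi_b\lesssim U_b$, \ $U_bv_e\lesssim V_b$, \ $U_b|\Delta_e|\lesssim L\sqrt{V_b}$, \ and \ $|u_b|\lesssim L/\sqrt{V_b}$.
\item[(b)] If $b$ is frequent, then $N_b^{(2)}\gtrsim U_b$ and $V_b\lesssim U_bv_e$.
\item[(c)] If $b$ is rare, then $V_b\lesssim L^3(1+k_bv_e)$.
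\end{enumerate}
\end{lemma}
\begin{proof}
A sample has at most $k_b$ flips in $b$. By Proposition~\ref{prop:tails}(a), $N_b^{(i)}+Lk_b$ is within a factor $2$ of $n\pi_b+Lk_b$ for $i=1,2,3$. The same bound for the uncut batch $0$ gives $n\pi_b\le2(N_e+Lk_b)$. Thus $U_b\lesssim N_e+Lk_b$, and Lemma~\ref{lem:repair} and the extra cut give $U_bh_e^2\lesssim L^2$. By \eqref{eq:hell},
\[
V_b\asymp U_bv_e+L^2\qquad\text{and}\qquad U_b|\Delta_e|\lesssim L\sqrt{V_b}.
\]
Let $W_b=\sum(Y-p_e)$, summed over the flips of $b$ in batch $2$. Then $u_b=(N_b^{(2)}\Delta_e+W_b)/V_b$, and Freedman's inequality gives $|W_b|\lesssim\sqrt{LV_b}$. This proves (a).

For a frequent block, $N_b^{(2)}\ge U_b/4-Lk_b\ge U_b/8$, and $V_b\ge L^3$ lets us drop the term $L^2$ above. For a rare block, either $V_b<L^3$, or $U_b<8Lk_b$ and $V_b\lesssim Lk_bv_e+L^2$.
\end{proof}

Let $\omega$ be the final value of $\omega_t$. Then $\omega\le1+n$, and Lemma~\ref{lem:counts}(a) gives $\E\omega\lesssim1$. We drop the label $\F$ or $\R$ in statements that hold for both. The weights $\gamma_t\in[0,1]$ are predictable, and every sample satisfies
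\begin{equation}\label{eq:weights}
\sum_t\gamma_t^2/U_{b_t}\le\sigma^2\qquad\text{and}\qquad\gamma_t^2/V_{b_t}\le\sigma^2.
\end{equation}
For $\R$ this is immediate. For $\F$, use $1/U_{b_t}=\frac Mn(\omega_t-\omega_{t-1})$ and $\sum_t(\omega_t-\omega_{t-1})/\omega_t^2\le1$.

Define the \emph{signal} $G$ of a sample and its clipped mean $\Gamma$ by
\[
g_b=N_b^{(2)}\Delta_e^2/V_b,\qquad G=\sum_t\gamma_tg_{b_t},\qquad\Gamma=\E\min\{G,B\}.
\]
By Lemma~\ref{lem:counts}(a),
\begin{equation}\label{eq:g}
g_b\lesssim L^2/U_b\qquad\text{and}\qquad\pi_bg_b\lesssim L^2/n.
\end{equation}

\begin{lemma}[The statistics estimate the signal]\label{lem:estimate}
Except with negligible probability, $|Z|+\eta\asymp\Gamma+\eta$.
\end{lemma}
\begin{proof}
The unclipped score of a sample is $G+\xi$, where $\xi=\xi_1+\xi_2$ and
\[
\xi_1=\sum_t\gamma_tu_{b_t}(Y_t-p_{e_t}),\qquad\xi_2=\sum_ba_bW_b,\qquad a_b=\frac{\Delta_e}{V_b}\sum_{t:\,b_t=b}\gamma_t.
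\]
Condition on batches $0$ and $1$. Given batch $2$, the term $\xi_1$ is a martingale in the flips of batch $3$. Given batch $3$, the term $\xi_2$ is a martingale in the flips of batch $2$.

\emph{One sample.} Take any fixed coefficients with $|w_b|\lesssim L/\sqrt{V_b}$. By \eqref{eq:weights} and $v_e/V_b\lesssim1/U_b$, the martingale $\sum_t\gamma_tw_{b_t}(Y_t-p_{e_t})$ has increments $O(L\sigma)$ and predictable variation $O(L^2\sigma^2)$. So, except with negligible probability,
\begin{equation}\label{eq:one}
\max_t\Big|\sum_{i\le t}\gamma_iw_{b_i}(Y_i-p_{e_i})\Big|\le O(L^2\sigma)\le B/4.
\end{equation}
This applies to $\xi_1$. For $\xi_2$, Cauchy--Schwarz and $U_b\ge Lk_b$ give
\[
\sum_ba_b^2V_b\lesssim\sum_b\frac{L^2k_b}{U_b^2}\sum_{t:\,b_t=b}\gamma_t^2\le L\sigma^2.
\]
Hence its increments are $O(\sigma)$, its predictable variation is at most $\sum_ba_b^2N_b^{(2)}v_e\lesssim L\sigma^2$, and $|\xi_2|\le B/4$. By a union bound, $|\xi|\le B/2$ for every sample of batch $3$.

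\emph{The whole batch.} The sum of $\xi_1$ over batch $3$ has increments $O(1)$ and predictable variation at most $\sum_bN_b^{(3)}v_eu_b^2\lesssim L^2M$. In the sum of $\xi_2$, the coefficient of $W_b$ has size at most $N_b^{(3)}|\Delta_e|/V_b\lesssim L/\sqrt{V_b}$, so the same bounds hold. The average of $\xi$ therefore has size $O(L^2\sqrt M/n)\le\eta$.

\emph{Clipping.} We have $\min\{G+\xi,B\}=\xi+\min\{G,B-\xi\}$. Since $G\ge0$ and $|\xi|\le B/2$, the last term is within a factor $2$ of $\min\{G,B\}$. Apply Proposition~\ref{prop:tails}(a) to $\min\{G,B\}/B$. The additive error is $BL/n\lesssim\eta$, because $\sigma^2\le2M$.
\end{proof}

The next two lemmas compare the signals with TV distance, one in each direction.

\begin{lemma}[A small signal certifies the table]\label{lem:sound}
Except with negligible probability,
\[
\tv(\wt P_\bp,\wt P_\br)\lesssim\beta+\sqrt{\Gamma^\F}+\sqrt{\frac{L^3|\cR|}{n}\,(\Gamma^\R+\eta)}.
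\]
\end{lemma}
\begin{proof}
We apply Proposition~\ref{prop:tv}. A flip in a frequent block is smooth if $\gamma_t^\F=1/\omega_t$. A flip in a rare block is smooth if $k_bv_e>1$; call such a block \emph{long}. Let $A_\F$ and $K_\F$ be the contributions of frequent blocks to $A$ and $K$. Put
\[
d_b=\frac{|\Delta_e|}{\sqrt{1+k_bv_e}},\qquad K_\R=\sum_t\gamma_t^\R d_{b_t}.
\]

\emph{Splitting the distance.} Suppose $\omega\le1/\beta$, which fails with probability $O(\beta)$. Then all rare flips have $\gamma_t^\R=1$, and $K\le K_\F+2K_\R$. A long block $b=(e,j)$ contributes at most $\theta_b=k_b\Delta_e^2/v_e$ to $A$. It is entered only after all $k_b/2$ flips of $b'=(e,j-1)$ have been made, and we charge it to $b'$.
\begin{itemize}
\item If $b'$ is rare, it contributes $k_bd_{b'}/2\gtrsim\sqrt{\theta_b}$ to $K_\R$.
\item If $b'$ is frequent and at least half of its flips are smooth, it contributes at least $\theta_b/4$ to $A_\F$.
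\item Otherwise, it contributes at least $k_b|\Delta_e|/4\ge\sqrt{\theta_b}/4$ to $K_\F$.
\end{itemize}
No block is charged twice, so $\sqrt A+K\lesssim\sqrt{A_\F}+K_\F+K_\R$. Thus
\[
\tv(\wt P_\bp,\wt P_\br)\lesssim\beta+\E\min\{1,\sqrt{A_\F}+K_\F\}+\E\min\{1,K_\R\}.
\]

\emph{Frequent blocks.} Lemma~\ref{lem:counts}(b) gives $g_b\gtrsim\Delta_e^2/v_e$, so $A_\F\lesssim\omega G^\F$. A frequent flip that is not smooth has $\gamma_t^\F g_b\gtrsim MU_b\Delta_e^2/n$. Cauchy--Schwarz over these flips gives
\[
K_\F^2\le\Big(\sum_t\frac{MU_{b_t}\Delta_{e_t}^2}{n}\Big)\Big(\sum_t\frac{n}{MU_{b_t}}\Big)\lesssim G^\F\omega.
\]
Since $\omega\ge1$ and $\E\omega\lesssim1$,
\[
\E\min\{1,\sqrt{A_\F}+K_\F\}\lesssim\E\sqrt{\omega\min\{1,G^\F\}}\lesssim\sqrt{\E\min\{1,G^\F\}}.
\]
If $B_\F\ge1$, this is at most $\sqrt{\Gamma^\F}$. If $B_\F<1$ the same holds, because nothing is clipped: by \eqref{eq:g},
\[
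G^\F\lesssim\frac{L^2M}{n}\sum_t\frac{\omega_t-\omega_{t-1}}{\omega_t}\le\frac{L^2M}{n}\log\omega\le\frac{B_\F^2}{L^3}.
\]

\emph{Rare blocks.} Attach to a sample $y$ the vector $z(y)$, indexed by $\cR$, with
\[
z_b(y)=\frac{d_b\sum_{t:\,b_t=b}\gamma_t^\R}{\max\{1,K_\R\}}.
\]
Its $\ell_1$ norm is $\min\{1,K_\R\}$. Let $\mu=\E z$, and let $\wh z$ be the sum of $z$ over batch $2$. Lemma~\ref{lem:counts} gives $U_bd_b\lesssim L^3$ and $g_b\gtrsim N_b^{(2)}d_b^2/L^3$. Hence
\[
\mu_b\le\pi_bd_b\lesssim L^3/n,\qquad\wh z_b\le N_b^{(2)}d_b\lesssim L^3,\qquad G^\R(y)\gtrsim\langle\wh z,z(y)\rangle/L^3.
\]
The last expression is $O(1)$ and $B_\R\ge1$, so $\Gamma^\R\gtrsim\langle\wh z,\mu\rangle/L^3$. Given batches $0$ and $1$, the quantity $\langle\wh z,\mu\rangle$ is a sum of $n$ independent terms in $[0,\|\mu\|_\infty]$, each with mean $\|\mu\|_2^2$. Proposition~\ref{prop:tails}(a) gives
\[
n\|\mu\|_2^2\lesssim\langle\wh z,\mu\rangle+L\|\mu\|_\infty\lesssim L^3(\Gamma^\R+\eta).
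\]
Finally, $\E\min\{1,K_\R\}=\|\mu\|_1\le\sqrt{|\cR|}\,\|\mu\|_2$.
\end{proof}

\begin{lemma}[Good advice gives a small signal]\label{lem:complete}
If $\bq$ is $(s,\alpha)$-good, then $\Gamma\lesssim sL^3/n+B\alpha+\eta$.
\end{lemma}
\begin{proof}
Take $\bq'$ and $S$ as in Lemma~\ref{lem:repair}. The coins in $S$ have at most $sL$ blocks, which contribute $O(sL^3/n)$ by \eqref{eq:g}. Let $G'$ be the part of $G$ due to the other coins, with partial sums $G'_t$. Set
\[
w_b=\mathbf 1[e\notin S]\cdot\operatorname{sign}(q_e-p_e)\,N_b^{(2)}|\Delta_e|/V_b,\qquad f_t=\sum_{i\le t}\gamma_iw_{b_i}(Y_i-p_{e_i}).
\]
Then $|w_b|\lesssim L/\sqrt{V_b}$. For $e\notin S$, Lemma~\ref{lem:repair} and \eqref{eq:mono} give $w_b(q'_e-p_e)\gtrsim g_b$.

Let $t^*$ be the first time that $|f_t|>B/4$, or the end of the sample if there is none. The increments are $O(L\sigma)$, so $|f_{t^*}|\le B$ on every sample. Under $\wt P_\bp$ the mean of $f_{t^*}$ is $0$, while under $\wt P_{\bq'}$ it is $\gtrsim\E_{\wt P_{\bq'}}G'_{t^*}$. The two laws are within TV distance $\alpha$, so $\E_{\wt P_{\bq'}}G'_{t^*}\lesssim B\alpha$. Changing measure once more gives $\E\min\{G'_{t^*},B\}\lesssim B\alpha$. By \eqref{eq:one}, $G'_{t^*}=G'$ except with negligible $\wt P_\bp$-probability, and this exception costs at most $B/n\le\eta$.
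\end{proof}

\begin{algorithm}[htb]
\caption{The \textsc{RepairAndCertify} algorithm.}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $m,T,\eps,\delta$, advice $\bq$, and sample access to $P_\bp$
\FOR{each power of two $n\in[L^2/\eps,\,L^{15}m/\eps^2]$, in increasing order}
\STATE Draw batches $0,1,2,3$ of $n$ samples each, and compute $\br$ from batch $0$ by \eqref{eq:repair}
\STATE \textbf{if} \textsc{Certify} accepts $\br$ on batches $1,2,3$ \textbf{then return} $\wh\bp=\br$
\ENDFOR
\STATE \textbf{return} the last $\br$
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
With probability at least $1-\delta$, every round satisfies the conclusions of the lemmas and has $\wh\chi+L/n\asymp\chi+L/n$. We work on this event.

\textbf{Correctness.} Suppose that a round accepts. Since $L/n\le\beta$, we have $\chi\lesssim\beta$. By \eqref{eq:accept}, \eqref{eq:cut} and Lemmas~\ref{lem:estimate} and~\ref{lem:sound}, $\tv(P_\bp,P_\br)=O(\beta)\le\eps$.

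\textbf{Sample complexity.} If $\rho>L^{-2}$, replace $(s,\rho)$ by $(m,0)$, which increases $\Phi$ by a factor of at most $4L^4$. We may thus assume $\alpha=\rho\eps\le\beta/L$. Consider the first round with $n\ge L^{14}\Phi(s,\rho)$. It exists because $\Phi\le6m/\eps^2$. Lemma~\ref{lem:repair} gives $\wh\chi\le\beta$. By Lemmas~\ref{lem:estimate} and~\ref{lem:complete} and $|\cR|\le M\le mL$, the left side of \eqref{eq:accept} is at most a constant times
\[
\frac{L^5(\sqrt m+s)}{n}+L^4\alpha\sqrt{\frac mn}+\frac{L^4m}{n}\left(\frac{L^5(\sqrt m+s)}{n}+L^3\alpha+L^4\alpha\sqrt{\frac{m}{n\eps}}\right).
\]
By \eqref{eq:rate}, these five terms are at most $\eps^2$ times $L^{-9}$, $L^{-3}$, $L^{-19}$, $L^{-7}$ and $L^{-13}$, respectively. Their sum is $O(\beta^2/L)$, so this round accepts if it is reached. The total number of samples is $O(n)$.

\textbf{Running time.} A round performs $O(1)$ arithmetic operations per sample, per flip and per block.
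\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:balanced}]
Here $T=1$, nothing is cut, and $\tau^D\le\pi_b\le1$. Once $n\ge L^4\tau^{-D-1}$, Lemma~\ref{lem:counts}(a) gives $U_b,V_b\gtrsim L^4$, so $\cR$ is empty. Also $g_b\lesssim\Delta_e^2/\tau$. By \eqref{eq:g} and \eqref{eq:mono},
\[
\Gamma^\F\le\sum_b\pi_bg_b\lesssim\sum_e\min\{\Delta_e^2/\tau,\ L^2/n\}\lesssim\frac{L\|\bp-\bq\|_1}{\sqrt{n\tau}}.
\]
Lemma~\ref{lem:estimate} now shows that \eqref{eq:accept} holds at the stated sample size.
\end{proof}

\section{Lower Bounds}

Call a table $\wh\bp$ \emph{accurate} if $\tv(P_\bp,P_{\wh\bp})\le\eps$. An algorithm is an \emph{$(n,s,\rho)$-learner} for a class of instances if it returns an accurate table with probability at least $0.9$ on every instance, and halts within $n$ samples with probability at least $0.9$ whenever the advice is $(s,\rho\eps)$-good. It may know $s$, $\rho$ and the graph, and it sees the inputs in each sample. It is not given their law. Throughout, $m$ exceeds a large absolute constant, $\eps$ is below a small one, $0\le s\le m$ and $0\le\rho\le1$.

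\begin{theorem}\label{thm:lower}
Every $(n,s,\rho)$-learner for Bayesian networks with inputs, with at most $m$ coins and in-degree at most $1$, has $n=\Omega(\Phi(s,\rho)/\log^8m)$.
\end{theorem}

The theorem follows from Lemmas~\ref{lem:product} and~\ref{lem:inputs}. Both use the following explicit form of moment matching. Let $\ell=\lceil\log_2m\rceil+20$ and $x_i=i^2/\ell^2$ for $i\in[\ell]$.

\begin{lemma}[Moment matching]\label{lem:moments}
Let $0<\kappa\le1/(10\ell^2)$. Let $\mu_z$ be a complex measure on a finite set that depends polynomially on $z$, with $\|\mu_z\|_1\le e^6$ for complex $|z|\le2$. There are random variables $\Theta_0\in\{0,x_1,\dots,x_\ell\}$ and $\Theta_1\in\{-\kappa,\kappa,x_1,\dots,x_\ell\}$ with equal means such that
\[
\Pr[\Theta_0\ne0]\le4\kappa^2\ell^4\qquad\text{and}\qquad\|\E\mu_{\Theta_0}-\E\mu_{\Theta_1}\|_1\le e^62^{-\ell}.
\]
If $\mu_z$ has no linear term, we may require $\Theta_1>0$ in place of equal means.
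\end{lemma}
\begin{proof}
The Lagrange polynomials $\lambda_i$ for the nodes $x_1,\dots,x_\ell$ satisfy $|\lambda_i(0)|=2(\ell!)^2/((\ell-i)!(\ell+i)!)\le2$. For $|x|\le\kappa$ it follows that $|\lambda_i(x)|\le2\prod_j(1+\kappa/x_j)\le3$. Put $c_i(x)=x^2\lambda_i(x)/x_i^2$ and $\phi(x)=x-\sum_ic_i(x)x_i$. For a polynomial $f$ of degree at most $\ell+1$, interpolating $(f(x)-f(0)-xf'(0))/x^2$ gives
\[
f(x)=f(0)+\phi(x)f'(0)+\sum_ic_i(x)\,(f(x_i)-f(0)).
\]
At $x=\pm\kappa$ we have $\sum_i|c_i(x)|\le4\kappa^2\ell^4<1$ and $|\phi(x)-x|\le5\kappa^2\ell^2\le\kappa/2$. So there is a random $\Xi\in\{\pm\kappa\}$ with $\E\phi(\Xi)=0$. Writing $c_i=\E c_i(\Xi)=c_i^+-c_i^-$, we obtain
\[
\E f(\Xi)+\sum_ic_i^-f(x_i)=\Big(1-\sum_ic_i\Big)f(0)+\sum_ic_i^+f(x_i).
\]
The two sides integrate $f$ against positive measures of the same mass, which is at least $1$. Normalize them to obtain $\Theta_1$ and $\Theta_0$. Their moments agree up to order $\ell+1$. By Cauchy's estimate, the coefficient of $z^k$ in $\mu_z$ has norm at most $e^62^{-k}$, and summing over $k\ge\ell+2$ gives the bound. If there is no linear term, take $\Xi=\kappa$ and use only $f$ with $f'(0)=0$.
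\end{proof}

Both constructions have $J\le m$ groups of coins. Each group has an independent parameter $x$, distributed as $\Theta_0$ under the \emph{null} prior and as $\Theta_1$ under the \emph{alternative}. The $n$ samples can be simulated, with error at most $0.001$, from one draw of $\mu_x$ per group. So their laws under the two priors are within TV distance $0.01$. We will check that the following hold together with probability at least $0.95$ under each prior.
\begin{enumerate}
\item[(G)] Under the null, the advice is $(s,\rho\eps)$-good and at most $J/10$ parameters are nonzero.
\item[(D)] A fixed decoder, given any accurate table, guesses which parameters are zero with at most $J/10$ mistakes.
\end{enumerate}
This rules out an $(n,s,\rho)$-learner. Indeed, consider the event that it halts within $n$ samples and most guesses are zero. This event would have probability at least $0.75$ under the null and at most $0.15$ under the alternative.

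The first lemma needs no inputs. Its terms in $\rho$ are the product analogues of those in \cite{CJKL22}.

\begin{lemma}[Product distributions]\label{lem:product}
Every $(n,s,\rho)$-learner for product distributions on $\{0,1\}^m$ has
\[
n\gtrsim\ell^{-8}\left(\frac{\sqrt m+s+m\rho^2}{\eps^2}+\frac{\sqrt{sm}+m\rho}{\eps}\right).
\]
\end{lemma}
\begin{proof}
Run the learner with uniform advice, and accept if it halts within $n$ samples with an output $\eps$-close to uniform. This distinguishes the uniform distribution from products more than $2\eps$ away, which needs $\Omega(\sqrt m/\eps^2)$ samples \cite{CDKS17}.

Now suppose that $n\le c\,\ell^{-8}\max\{s/\eps^2,\ \sqrt{sm}/\eps,\ m\rho^2/\eps^2,\ m\rho/\eps\}$ for a small constant $c$. Each coordinate is a group. Set
\[
\lambda=\frac1{\sqrt{n\min\{n,4m\}}},\qquad\kappa=\frac{200\eps}{m\lambda},\qquad\theta=\begin{cases}\kappa\lambda&\text{if }n\le4m,\\1/(4m)&\text{if }n>4m.\end{cases}
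\]
Since $n\le c\,\ell^{-8}m/\eps^2$, we have $\kappa\le\ell^{-4}/400$. The advice is $\theta$ everywhere, and a coordinate with parameter $x$ has bias $\theta+x\lambda\in[0,1]$. Take $\mu_z=\mathrm{Bin}(n,p)$ with $p=\theta+z\lambda$, whose norm is $(|p|+|1-p|)^n$. Let $|z|\le2$. If $n\le4m$, then $|p|\le3/n$. Otherwise, Cauchy--Schwarz gives $(|p|+|1-p|)^2\le1+|z\lambda|^2/(\theta(1-\theta))\le1+8/n$. In both cases the norm is at most $e^6$.

For (G), Markov's inequality shows that, with probability $0.99$, the number of nonzero parameters is at most
\[
400m\kappa^2\ell^4=O\big(\ell^4\eps^2\min\{n,\ n^2/m\}\big).
\]
This number is at most $m/10$. The distance $\tv(P_\bp,P_\bq)$ is at most $\lambda$ times it, which is $O(\ell^4\eps^2\min\{\sqrt{n/m},\,n/m\})$. By the bound on $n$, either the number is at most $s$ or the distance is at most $\rho\eps$.

For (D), first note that $\|\bp\|_1\le1/2$ with probability $0.99$ under either prior. This is automatic if $n>4m$. Otherwise it follows from $\E\Theta_1=\E\Theta_0\le\kappa$, which gives $\E\|\bp\|_1\le400\eps$. Guess zero when $|\wh p_j-\theta|<\kappa\lambda/2$. More than $m/10$ mistakes would give $\|\wh\bp-\bp\|_1>10\eps$. The errors on some set of coordinates would then have one sign and total size above $5\eps$. The two probabilities that this set is all zero would differ by a factor of at least $e^{5\eps}$, with the larger at least $1/2$. The TV distance would be at least $(1-e^{-5\eps})/2>\eps$.
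\end{proof}

\begin{lemma}[Unknown inputs]\label{lem:inputs}
Every $(n,s,\rho)$-learner for the class in Theorem~\ref{thm:lower} has $n\gtrsim\ell^{-6}(m^{3/4}+m\rho^{2/3})/\eps$.
\end{lemma}
\begin{proof}
The graph has $J$ groups of $K$ disjoint edges $X_i\to Y_i$, where $JK\le m/2$ and $K\ge\ell^6$. If $X_i=0$, then $Y_i=0$, and the advice says so. If $X_i=1$, the edge is \emph{active} and $Y_i\sim\mathrm{Ber}(p_i)$, and the advice is $1/2$. With probability $w=70\eps$, the input selects a uniform group and activates its edges independently, edge $i$ with probability $a_i$. All other edges are inactive. Except with probability $J2^{-t}\le0.001$, no group is selected more than $t=\lceil6(nw/J+\ell)\rceil$ times. It therefore suffices to consider $t$ samples from each group.

For a small constant $c$, put
\[
a_*=\frac{c}{tK^{1/4}},\qquad a_0=\frac{8(\ell+1)}{K},\qquad\kappa=\frac{a_0}{a_*},\qquad\zeta=4\kappa^2\ell^4=O(\ell^6t^2K^{-3/2}).
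\]
Our choices of $J$ and $K$ will give $\zeta\le0.001$, and hence $\kappa\le1/(10\ell^2)$. In a group with parameter $x$, generate the edges independently as follows. With probability $1/2$ an edge is a \emph{decoy}, with $a_i=1/(2t)$ and $p_i=1/2$. Otherwise it receives a uniform label $y\in\{\kappa,x_1,\dots,x_\ell\}$ and has $a_i=ya_*$. If $y=x$, then $p_i$ is uniform in $\{0,1\}$, and if not, $p_i=1/2$. Every $a_i$ is at least $a_0$.

\emph{Indistinguishability.} Over $t$ samples, an edge produces a word in $\{*,0,1\}^t$, where $*$ means inactive. Let $C_a$ be its law when $a_i=a$ and $p_i=1/2$, and let $F_a$ be its law when $p_i$ is a uniform bit. On a word with $j$ active positions, $C_a=(a/2)^j(1-a)^{t-j}$. We have $F_a=C_a$ if $j\le1$. For $j\ge2$, we have $F_a=2^{j-1}C_a$ if the active symbols agree, and $F_a=0$ otherwise. The law of one edge and of one group are
\[
\nu_x=\nu_0+\frac{F_{xa_*}-C_{xa_*}}{2(\ell+1)}\qquad\text{and}\qquad\mu_x=\nu_x^{\otimes K}.
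\]
These are polynomials in $x$ with no linear term. The decoys ensure $\nu_0\ge C_{1/(2t)}/2$. For complex $|z|\le2$ and $a=za_*$, summing over words according to $j$ gives
\[
\sum\frac{|\nu_z-\nu_0|^2}{\nu_0}\le\sum_{j\ge2}\binom tj\frac{2^j|a|^{2j}\,|1-a|^{2(t-j)}}{(2t)^{-j}(1-\frac1{2t})^{t-j}}\le2e^{2t|a|}\sum_{j\ge2}\frac{(2t|a|)^{2j}}{j!}\le\frac1K.
\]
Since $\nu_z$ has total mass $1$, Cauchy--Schwarz gives $\|\mu_z\|_1\le(1+1/K)^{K/2}\le e^6$. So Lemma~\ref{lem:moments} applies with $\Theta_1>0$.

\emph{Decoding.} A group with $x\ne0$ has $4/a_0$ edges labeled $x$ in expectation. As $K\ge\ell^6$, with probability $0.99$ every such group has at least $2/a_0$ of them. Guess zero if fewer than $1/a_0$ edges of the group have $|\wh p_i-1/2|\ge1/4$. A mistake implies that at least $1/a_0$ of its edges have $|\wh p_i-p_i|\ge1/4$. When the group is selected, one of these edges is active with probability at least $1-1/e$, and the conditional TV distance is then at least $1/4$. Each mistake thus adds more than $w/(7J)=10\eps/J$ to the TV distance. This proves (D).

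\emph{The first term.} Take $J=1$ and $K=\lfloor m/2\rfloor$. If $n\le c'm^{3/4}/(\ell^3\eps)$ for a small constant $c'$, then $\zeta\le0.001$. Under the null, the parameter is zero and the advice is exact with probability $0.999$, so (G) holds.

\emph{The second term.} Take $K=\lceil\ell^6\rho^{-2/3}\rceil$ and $J=\lfloor m/(2K)\rfloor$. If $\rho=0$ or $J=0$, the first term already gives the claim. Otherwise suppose $n\le J/w$. Then $t=O(\ell)$ and $\zeta=O(\rho/\ell)\le\rho/7000$. Under the null, with probability $0.99$, at most a $\rho/70$ fraction of the parameters are nonzero. In that case $\tv(P_\bp,P_\bq)\le w\rho/70=\rho\eps$, so (G) holds. Hence $n>J/w\gtrsim m\rho^{2/3}/(\ell^6\eps)$.
\end{proof}

\section{Conclusion}

We have determined, up to logarithmic factors, the minimax cost of learning a table of conditional probabilities from untrusted advice when the process that consults the table is arbitrary and unknown. One algorithm is optimal at every level of advice quality, and it applies to Bayesian networks, Markov chains and policies without regularity assumptions.

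When the network has no inputs, Lemma~\ref{lem:product} shows that the rate \eqref{eq:rate} is still optimal if $s\ge\sqrt m+m\rho^{4/3}$ or if $\eps\le m^{-1/3}$. Our lower bounds for the terms $m^{3/4}/\eps$ and $m\rho^{2/3}/\eps$ use unknown inputs, so a learner that can simulate the whole model may do better where these terms dominate. Our analysis also relies on seeing which entry each random choice uses, and does not address models with hidden states.

\end{document}
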